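\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{D}_{KL}}
\newtheorem{prop}{Proposition}
\newtheorem*{mainagain}{Proposition 1}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Separating Parametric Models from Gaussian Processes\\ with One Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference in function-space often pairs a parametric model with a
Gaussian process. \citet{burt2020} showed that if the model is locally Lipschitz
in its parameters and the process is non-degenerate, the two are mutually
singular, so the Kullback-Leibler divergence between them is infinite in both
directions. We give a simpler proof. We write down one statistic, an average
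inverse power of the distance to the model, and check two one-line inequalities:
the statistic is infinite on every function the model can represent, and it has
finite mean under the Gaussian process. The only tools are Tonelli's theorem and
polar coordinates. No covering argument, and no theorem about images of Lipschitz
maps, is used. We also give a short proof of the companion result on ReLU
networks of different widths.
\end{abstract}

\section{Introduction}\label{sec:intro}

Prior beliefs about a regression problem are easier to express through functions
than through the weights of a neural network. This led \citet{sun2019} to fit
Bayesian neural networks (BNNs) under Gaussian process (GP) priors, using a
Kullback-Leibler (KL) divergence between measures on functions. They cautioned
that the divergence might be infinite. \citet[Proposition 4]{burt2020} proved
that it always is, provided the GP is non-degenerate and the model is locally
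Lipschitz in its $k$ parameters.

Their proof studies the set of values that the model can take at $k+1$ inputs.
Topological lemmas show that this set is measurable, and a lemma quoted from
\citet[Lemma 7.25]{rudin}, on images of null sets, shows that it has no volume.
\citet[Lemma 1]{arjovsky2017} had earlier obtained a similar conclusion for
neural network generators, by placing the image inside countably many manifolds.
\citet{cinquin2025} describe the proof of Burt et al.\ as ``somewhat involved''
and give an easier one for the special case in which both measures are Gaussian.
In general, the simplest previous route we know replaces the quoted lemma with
the textbook covering argument, which we recall in Section~\ref{sec:background}.

In this note, we separate the two measures with an explicit statistic instead.
The theorem then comes down to the fact that $\|u\|^{-k}$ is integrable near the
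origin of $\R^{k+1}$, but not near the origin of $\R^k$. The results are stated
and discussed in Section~\ref{sec:results}. The complete proof of the main result
is in Appendix~\ref{app:gp}, and depends on no other appendix.

\section{Background}\label{sec:background}

We first fix the setting, which is that of \citet{burt2020}. We then review the
covering argument, for comparison, and the classical idea behind our proof.

\paragraph{Notation}
Let $\X=\R^d$. The space of functions $\R^\X$ carries the product
$\sigma$-algebra. For a finite set $A\subset\X$, the map
$f\mapsto f_A=(f(a))_{a\in A}$ is therefore measurable, and $P_A$ denotes the
distribution of $f_A$ when $f\sim P$. Norms are Euclidean and $1/0=\infty$.
Probability measures $Q$ and $P$ are \emph{mutually singular}, written
$Q\perp P$, if some event $E$ has $Q(E)=1$ and $P(E)=0$. The divergence
$\KL(Q,P)$ is defined as $\int\log\frac{dQ}{dP}\,dQ$ if $Q\ll P$, and as $\infty$
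if not. Hence $Q\perp P$ implies $\KL(Q,P)=\KL(P,Q)=\infty$.

\paragraph{Parametric models and Gaussian processes}
A \emph{parametric model} is a measurable map $g:\R^k\to\R^\X$, with $k\geq1$.
Given any distribution $Q_\Theta$ on $\R^k$, we write $g_*Q_\Theta$ for the
distribution of $g(\Theta)$ when $\Theta\sim Q_\Theta$. A GP $P$ is
\emph{non-degenerate} if $P_A$ has positive definite covariance for arbitrarily
large finite sets $A$. This property passes to subsets of $A$, so there are such
sets of every size.

\paragraph{The covering argument}
The usual proof that a locally Lipschitz map $\R^k\to\R^{k+1}$ has a null image
goes as follows; see \citet[Lemma 3.15]{gualtieri} for $C^1$ maps and
\citet[\S2.4]{evans2015} for a version with Hausdorff measures. First, cover
$\R^k$ by countably many cubes, on each of which a single Lipschitz constant
holds. Second, cut each cube into $N^k$ pieces, enclose the image of each piece
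in a ball of radius $O(1/N)$, add up the volumes and let $N\to\infty$. Third,
assemble the results into one measurable null set that contains the whole image.

\paragraph{Potentials}
A function of the form $z\mapsto\int\|z-y\|^{-s}\,d\nu(y)$ is a \emph{Riesz
potential}. Describing a thin set as one on which a potential is infinite is the
classical notion of a polar set, and its link with dimension is also classical
\citep{frostman1935,landkof1972,mattila1995}. Averaging a negative power of a
distance and exchanging the integrals is the device used by \citet{kaufman1968}
for the projection theorem. We borrow these ideas, though none of the theorems.
Our contribution is to observe that the parameterization itself supplies a
suitable $\nu$, and that this gives the result of Burt et al.\ directly.

\section{Singularity of measures in function-space}\label{sec:results}

We treat Gaussian processes first, and then pairs of neural networks. Both
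propositions are due to \citet{burt2020}.

\paragraph{Parametric models against Gaussian processes}
We state the main result in the strong form established by its original proof.

\begin{prop}\label{prop:main}
Let $P$ be a non-degenerate GP, and let $g:\R^k\to\R^\X$ be such that
$\theta\mapsto g(\theta)(x)$ is locally Lipschitz for each $x\in\X$. There is an
event $E$, determined by the function values at $k+1$ inputs, such that $P(E)=0$
and $g(\theta)\in E$ for every $\theta$. Consequently, for every $Q_\Theta$, the
measure $Q=g_*Q_\Theta$ satisfies $Q\perp P$ and $\KL(Q,P)=\KL(P,Q)=\infty$.
\end{prop}

The event is $E=\{U=\infty\}$, where
\[
  U(f)=\mathbb{E}_{W\sim\mathcal{N}(0,I_k)}\big[\,\|f_A-g(W)_A\|^{-k}\,\big]
\]
and $A$ is any set of $k+1$ inputs at which $P$ has positive definite covariance.
If $f$ belongs to the model, computing $U(f)$ integrates the singularity over $k$
parameters, and the integral diverges. If $f$ is drawn from the GP, computing the
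mean of $U(f)$ integrates the same singularity over $k+1$ function values, and
the integral converges.

\begin{remark}
All three stages of the covering argument disappear. The Lipschitz bound is used
at one parameter value at a time, and its constant only multiplies a divergent
integral, so it never has to be made uniform. Nothing is subdivided, and there is
no scale to send to zero. Finally, $E$ is measurable because $U$ is an integral,
so we need not ask whether the image of $g$ is measurable.
\end{remark}

\begin{remark}
The posterior $P_D$ has a density with respect to the prior $P$, so $P_D(E)=0$
and $Q\perp P_D$ as well. Since $E$ depends only on $f_A$, we also have
$Q_A\perp P_A$. The number $k+1$ cannot be reduced: a polynomial of degree less
than $k$ with independent standard normal coefficients, and a squared-exponential
GP on $\R$, both have full-rank Gaussian marginals at any $k$ distinct inputs.
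\end{remark}

Because the argument is pointwise, it also applies when $g$ is only H\"older at
$Q_\Theta$-almost every point, with an exponent that may vary from point to point
(Appendix~\ref{app:holder}).

\paragraph{Bayesian neural networks}
The second singularity result of \citet[Appendix C]{burt2020} compares two
parametric models.

\begin{prop}\label{prop:relu}
Let $Q$ and $P$ be the distributions on $\R^\X$ of two single hidden layer ReLU
networks of different widths, each having a Lebesgue density on its weights and
biases. Then $Q\perp P$, and $\KL(Q,P)=\KL(P,Q)=\infty$.
\end{prop}

We keep their idea of counting kinks along a line. Most of their work goes into
showing that the piecewise linear functions give rise to a measurable event. In
Appendix~\ref{app:relu} we count non-zero second differences on a grid, which
makes measurability immediate.

\paragraph{Conclusions}
Each of the two results follows from evaluating one explicit statistic under both
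measures. Since the conclusion is mutual singularity, replacing the KL divergence
with another $f$-divergence does not help: the divergence takes the same value
throughout the variational family (Appendix~\ref{app:fdiv}).

\appendix

\section{One integral separates a parametric model from a Gaussian process}
\label{app:gp}

\subsection{Preliminaries}

We use Tonelli's theorem: integrating a Borel function
$\R^m\times\R^n\to[0,\infty]$ over one variable gives a Borel function of the
other, and the two iterated integrals are equal. We also use polar coordinates.
If $B^n_r$ is the open ball of radius $r>0$ about the origin of $\R^n$, and
$\omega_n$ is the area of the unit sphere in $\R^n$, then
\begin{equation}\label{eqn:polar}
  \int_{B^n_r}\frac{du}{\|u\|^{s}}=\omega_n\int_0^r t^{\,n-1-s}\,dt,
  \qquad\text{which is finite if and only if } s<n.
\end{equation}

\subsection{Statement and Proof}

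\begin{mainagain}
Let $P$ be a non-degenerate GP, and let $g:\R^k\to\R^\X$ be such that
$\theta\mapsto g(\theta)(x)$ is locally Lipschitz for each $x\in\X$. There is an
event $E$, determined by the function values at $k+1$ inputs, such that $P(E)=0$
and $g(\theta)\in E$ for every $\theta$. Consequently, for every $Q_\Theta$, the
measure $Q=g_*Q_\Theta$ satisfies $Q\perp P$ and $\KL(Q,P)=\KL(P,Q)=\infty$.
\end{mainagain}

\begin{proof}
Choose a set $A$ of $k+1$ inputs such that the Gaussian $P_A$ has positive
definite covariance, and hence a density $p$ bounded by some $M<\infty$. Write
$G(w)=g(w)_A\in\R^{k+1}$, let $\varphi$ be the standard normal density on $\R^k$,
and define
\[
  U(f)=\int_{\R^k}\frac{\varphi(w)}{\|f_A-G(w)\|^{k}}\,dw,
  \qquad E=\{f:U(f)=\infty\}.
\]
By Tonelli's theorem $U$ is a Borel function of $f_A$, so $E$ is an event.

Fix $\theta\in\R^k$. There are $r,L,c>0$ such that
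$\|G(\theta)-G(\theta+u)\|\leq L\|u\|$ and $\varphi(\theta+u)\geq c$ for all
$u\in B^k_r$. By \eqref{eqn:polar},
\begin{equation}\label{eqn:lower}
  U(g(\theta))\;\geq\;\frac{c}{L^{k}}\int_{B^k_r}\frac{du}{\|u\|^{k}}\;=\;\infty,
\end{equation}
so $g(\theta)\in E$. In particular, $Q(E)=1$.

To find the mean of $U$ under $P$, exchange the integrals and substitute
$f_A=G(w)+u$:
\begin{equation}\label{eqn:upper}
  \int U\,dP
  \;=\;\int_{\R^k}\varphi(w)\int_{\R^{k+1}}\frac{p(G(w)+u)}{\|u\|^{k}}\,du\,dw
  \;\leq\;1+M\int_{B^{k+1}_1}\frac{du}{\|u\|^{k}}\;<\;\infty.
\end{equation}
Here we used $\|u\|^{-k}\leq1$ outside the unit ball, $p\leq M$ inside it, and
then \eqref{eqn:polar}. So $P(E)=0$.
\end{proof}

\subsection{Extension to pointwise H\"older models}\label{app:holder}

Suppose only that $g$ is measurable, and that for $Q_\Theta$-almost every
$\theta$ there is an $\alpha=\alpha(\theta)>0$ such that, for each $x$,
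\[
  |g(\theta+u)(x)-g(\theta)(x)|=O(\|u\|^{\alpha})\qquad\text{as }u\to0.
\]
Then $g_*Q_\Theta\perp P$ still holds. For each $n\geq1$, define $U_n$ in the
same way as $U$, but with $n+1$ inputs and exponent $n$. The bound
\eqref{eqn:upper} only needs $G$ to be measurable, so $P(U_n=\infty)=0$ for all
$n$. The bound \eqref{eqn:lower} becomes
$U_n(g(\theta))\geq cL^{-n}\int_{B^k_r}\|u\|^{-n\alpha}\,du$, which is infinite
once $n\alpha\geq k$. Thus $\bigcup_n\{U_n=\infty\}$ has probability $0$ under
$P$ and probability $1$ under $g_*Q_\Theta$.

\section{Second differences determine the width of a ReLU network}
\label{app:relu}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
For $f\in\R^\X$ and $t\in\R$, abbreviate $f(t,0,\dotsc,0)$ to $f(t)$, and define
\[
  \Delta_nf(t)=f(t-\tfrac1n)-2f(t)+f(t+\tfrac1n),\qquad
  N(f)=\liminf_{n\to\infty}\sum_{j\in\Z}\mathbf{1}\{\Delta_nf(j/n)\neq0\}.
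\]
Each indicator is measurable, so $N$ is measurable. It suffices to show that a
network of width $m$ has $N=2m$ almost surely, since these events are disjoint
for different $m$.

On the chosen line, such a network is
$f(t)=b_0+\sum_{i=1}^m v_i\max(0,w_it+b_i)$. Almost surely, every $v_iw_i$ is
non-zero and the points $t_i=-b_i/w_i$ are distinct and irrational. Indeed, this
can fail only on the zero set of one of the countably many non-zero polynomials
$v_iw_i$, $b_iw_j-b_jw_i$ ($i\neq j$) and $b_i+qw_i$ ($q\in\mathbb{Q}$), and each
such set is Lebesgue null. As $\max(0,w_it+b_i)$ differs from
$\frac12|w_i|\,|t-t_i|$ by an affine function of $t$,
\[
  \Delta_nf(t)=\sum_{i=1}^m v_i|w_i|\max\big(0,\tfrac1n-|t-t_i|\big).
\]
For large $n$, the $m$ intervals $(t_i-\frac1n,t_i+\frac1n)$ are disjoint, so
$\Delta_nf$ is non-zero precisely on their union. Each contains exactly two
points of the form $j/n$, because $t_i$ is irrational. Hence $N(f)=2m$.
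\end{proof}

\section{Other $f$-divergences}\label{app:fdiv}

Let $\psi:[0,\infty)\to\R$ be convex with $\psi(1)=0$, and put
$\psi'(\infty)=\lim_{t\to\infty}\psi(t)/t$. If $q$ and $p$ are the densities of
$Q$ and $P$ with respect to $Q+P$, the $f$-divergence generated by $\psi$ is
\[
  \mathrm{D}_\psi(Q,P)=\int_{\{p>0\}}\psi(q/p)\,dP+\psi'(\infty)\,Q(p=0),
\]
with the convention $\infty\cdot0=0$. When $Q\perp P$, we have $P(q=0)=1$ and
$Q(p=0)=1$. In the setting of either proposition, therefore,
\[
  \mathrm{D}_\psi(Q,P)=\mathrm{D}_\psi(P,Q)=\psi(0)+\psi'(\infty).
\]
This is the value $\psi'(\infty)$ given by \citet[Appendix B]{burt2020} once
$\psi$ is normalized so that $\psi(0)=0$. That normalization is achieved by
adding $\psi(0)(t-1)$ to $\psi(t)$, which leaves the divergence unchanged.

\end{document}
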